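# Topological complexity of cardinality-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers of a generic cardinality-constrained optimization problem (CCOP) are strongly stable, yet the global solution jumps between supports as the data vary. We determine how much discontinuity every solution method must contain, whatever its computing power. The objective is strongly convex on $\mathbb R^n$ with condition number $\kappa$, the cardinality bound is $s$, and a method may return $r\ge s$ nonzero entries. The ratio of a method compares its excess over the unconstrained minimum with that of the CCOP solution. We prove that the optimal ratio of continuous methods is exactly $1+\kappa s/(r+1-s)$. We then count the continuous branches of a method, in the spirit of Smale. For $r=\rho s$ with $1<\rho<\kappa$ there is a sharp threshold at $\Gamma=\big(\sqrt{\rho\kappa}-\sqrt{(\rho-1)(\kappa-1)}\big)^2$. Every ratio above $\Gamma$ is reached with a number of branches independent of $n$ and $s$, while every ratio strictly between $1$ and $\Gamma$ needs $e^{\Theta(s)}$ branches. The same threshold separates continuous relaxations of linear size from those of exponential size. Finally, we estimate the number of branches needed to reach the optimal value of CCOP. For $r=s$ and $\kappa>1$ it equals $\binom ns$.

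**Keywords: cardinality constraint, stability, topological complexity, condition number, continuous selection**

**MSC-classification: 90C26, 90C31, 90C60**

## 1 Introduction

Our subject is the cardinality-constrained optimization problem

$$
\mathrm{CCOP}(f):\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in\mathbb R^{n,s}=\{x\in\mathbb R^n \mid \|x\|_0\le s\},
$$

where $\|x\|_0$ is the number of nonzero entries of $x$. For a given $\kappa\ge1$, the objective ranges over

$$
\mathcal F=\{f\in C^2(\mathbb R^n,\mathbb R)\mid I\preceq D^2f(x)\preceq\kappa I\ \text{ for all }x\}.
$$

Without the cardinality constraint, the minimizer depends continuously on $f\in\mathcal F$. Every obstruction found below is therefore caused by that constraint. Our lower bounds carry over to all larger problem classes, for instance those that allow equality and inequality constraints.

Lämmel and Shikhman (2021) proved that the M-stationary points of a generic CCOP are nondegenerate, and hence strongly stable in the sense of Kojima (1980). They also showed that a binomial number of cells is attached to the lower level set at a saddle point. In Lämmel and Shikhman (2019) this saddle point structure is named as the reason why global sparse optimization is hard. These results describe one problem and its small perturbations. They leave open whether stability is possible globally, and whether topology forces solution methods to be complicated.

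We answer both questions. A method is modelled by an arbitrary map $X:\mathcal F\to\mathbb R^{n,r}$, where $r\ge s$. It has ratio $C$ if

$$
f(X(f))-\min_{\mathbb R^n}f\le C\Big(\min_{\mathbb R^{n,s}}f-\min_{\mathbb R^n}f\Big)\quad\text{for all }f\in\mathcal F .
$$

It has $B$ branches if $\mathcal F$ splits into $B$ sets on each of which $X$ is continuous. The main results are these.

- **(i) The price of stability.** The infimum of the ratios of continuous methods is
$$1+\frac{\kappa s}{r+1-s}$$
in every dimension $n>r$. With $B$ branches it is $1+\kappa s/(Br+1-s)$, provided that $r\ge(\kappa+1/B)s$ and $n>Br$. See Theorem 1. The lower bounds already hold for least squares.

- **(ii) A sharp threshold.** Let $r=\rho s$ with $1<\rho<\kappa$, and put
$$\Gamma=\Big(\sqrt{\rho\kappa}-\sqrt{(\rho-1)(\kappa-1)}\Big)^2 .$$
With $B$ branches the ratio $\Gamma+O(1/B)$ is reached, uniformly in $n$ and $s$. For any fixed ratio in $(1,\Gamma)$ and large $n/s$, the least number of branches is $e^{\Theta(s)}$. See Theorems 2 and 3. A continuous relaxation followed by arbitrary rounding needs exponentially many variables to get below $\Gamma$, see Corollary 2. The transition at $r=\kappa s$ is also present for least squares, see Theorem 4.

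- **(iii) Global optimality.** For the ratio $C=1$, the least number of branches grows linearly in $n$ if $r>\kappa s$, and like $n^{\Theta(s)}$ for fixed $\rho<\kappa$. If $r=s$ and $\kappa>1$, it is exactly $\binom ns$, so complete enumeration of supports is optimal. See Theorem 5.

We now place these results in the literature. Bounding the branching of algorithms by topology goes back to Smale (1987). DeVore et al. (1989) and Kainen et al. (1999) study obstructions to continuous nonlinear approximation. Xu et al. (2012) show that sparsity conflicts with a statistical notion of stability. The closest predecessor of (i) is Lemma 2 of Liu and Barber (2020). It implies that iterative thresholding with a continuous operator cannot guarantee $C=1$. Theorem 1 covers all continuous methods and gives the exact loss.

On the algorithmic side, Liu and Barber (2020) approach the optimal value when $r>(2\kappa-1)s$, and Axiotis and Sviridenko (2021, 2022) do so with $r=O(\kappa s)$. Lin et al. (2026) exclude polynomial-time algorithms with $r=O(\kappa^{1-\gamma}s)$, $\gamma>0$, under a Small-Set Expansion Hypothesis. Those papers concern running time and use restricted condition numbers. We count branches, use the global condition number, and need no unproved hypothesis. Lämmel and Shikhman (2022) find exponentially many saddle points in one particular continuous reformulation of CCOP. Corollary 2 gives an exponential obstruction of another kind, valid for all continuous relaxations.

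Section 2 defines topological complexity and provides the tools for lower bounds. Sections 3, 4 and 5 treat (i), (ii) and (iii), respectively.

Throughout, $1\le s\le r<n$ are integers, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf 1$ is the vector of ones. We write

$$
L=\kappa-1,\qquad \omega(z)=1+\frac{\kappa z}{1-z}=\frac{1+Lz}{1-z}\quad(0\le z<1).
$$

The function $\omega$ is increasing. The standard simplex in $\mathbb R^N$ is $\Lambda_N$. For $\lambda\in\Lambda_N$ we put $\hat\lambda_j=\lambda_j/\max_i\lambda_i$.

## 2 Solution rules and their branches

We topologize $\mathcal F$ by the $C^2$-seminorms on balls, which are the seminorms used to define strong stability. Put

$$
v(f)=\min_{\mathbb R^n}f,\qquad v_s(f)=\min_{\mathbb R^{n,s}}f,\qquad \Delta(f)=v_s(f)-v(f).
$$

**Definition 1 (Solution rule).** A *rule* is a map $X:\mathcal F\to\mathbb R^{n,r}$. It has *ratio* $C\ge1$ if $f(X(f))\le v(f)+C\Delta(f)$ for all $f\in\mathcal F$. It has *$B$ branches* if $\mathcal F$ is the union of $B$ arbitrary sets such that the restriction of $X$ to each of them is continuous. A rule with one branch is called *stable*.

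**Definition 2 (Topological complexity).** We denote by $\mathrm{TC}(C)$ the least number of branches of a rule with ratio $C$. We denote by $C_B$ the infimum of the ratios of rules with $B$ branches.

Both quantities depend on $n,s,r,\kappa$. A decision tree with $B$ leaves, arbitrary tests and a continuous output at each leaf defines a rule with $B$ branches. Another source of such rules is a list of continuous maps $X^1,\dots,X^B:\mathcal F\to\mathbb R^{n,r}$, called *candidates*. The rule then returns the first candidate with the least objective value.

We shall use one standard estimate. Suppose that $\varphi$ is proper and lower semicontinuous, and that $f+\varphi$ is $\mu$-strongly convex for all $f\in\mathcal F$. By strong monotonicity of the subdifferential, the minimizers $x(f)$ of $f+\varphi$ satisfy

$$
\mu\|x(f)-x(\tilde f)\|\le\|\nabla f(x(f))-\nabla\tilde f(x(f))\|. \tag{1}
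$$

In particular, the minimizer $y_S(f)$ of $f$ among the vectors supported in $S$ is continuous in $f$, and so are $v$, $v_s$ and $\Delta$. The candidates $y_S$ with $|S|=s$ show that

$$
\mathrm{TC}(1)\le\binom ns. \tag{2}
$$

**Example 1 (A stable rule).** Let $n=2$ and $s=r=\kappa=1$. Up to a constant, $f(x)=\frac12\|x-t\|^2$. The case $t=0$ is, up to scaling, the unstable minimizer in Example 1 of Lämmel and Shikhman (2021). Put $\tau=\min\{|t_1|,|t_2|\}$ and $X_i=\operatorname{sign}(t_i)(|t_i|-\tau)$. This rule is stable and has ratio $2$. Theorem 1 will show that no stable rule does better. □

All our lower bounds come from the following lemma.

**Lemma 1 (Covering).** *Let $O_1,\dots,O_N$ be relatively open subsets of $\mathbb R^{n,r}$ such that no point lies in more than $m$ of them. Let $\lambda\mapsto f_\lambda$ be a continuous map from $\Lambda_N$ to $\mathcal F$. Suppose that a rule $X$ satisfies, for every $\lambda\in\Lambda_N$,*

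$$
X(f_\lambda)\in O_j\quad\text{for some } j \text{ with } \lambda_j>0. \tag{3}
$$

- *(a) If $X$ has $B$ branches, then $B\ge N/m$.*
- *(b) If $X=\Psi\circ\Phi$ with $\Phi:\mathcal F\to\mathbb R^p$ continuous and $\Psi$ arbitrary, then $p+1\ge N/m$.*

**Proof.** We use the theorem of Knaster et al. (1929) in the following form: if open sets $U_j\subset\{\lambda_j>0\}$, $j=1,\dots,N$, cover $\Lambda_N$, then they have a common point. This follows from the usual form by shrinking the cover to a closed one.

(a) Cover $\Lambda_N$ by at most $B$ nonempty sets $A_b$ on which $\lambda\mapsto X(f_\lambda)$ is continuous. The set $A_{bj}=\{\lambda\in A_b\mid X(f_\lambda)\in O_j\}$ is open in $A_b$. Hence it is contained in the open set

$$
W_{bj}=\{\lambda\in\Lambda_N\mid \operatorname{dist}(\lambda,A_b)<\operatorname{dist}(\lambda,A_b\setminus A_{bj})\},
$$

where the distance to the empty set is $\infty$. Fix $b$ and $\lambda$. A point of $A_b$ whose distance to $\lambda$ is close enough to $\operatorname{dist}(\lambda,A_b)$ belongs to $A_{bj}$ for all $j$ with $\lambda\in W_{bj}$. So there are at most $m$ such $j$.

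By (3), the sets $U_j=\{\lambda_j>0\}\cap\bigcup_bW_{bj}$ cover $\Lambda_N$. Counting indices at a common point gives $N\le Bm$.

(b) Write $\phi(\lambda)=\Phi(f_\lambda)$. For $u\in\phi(\Lambda_N)$ let $J(u)=\{j\mid\Psi(u)\in O_j\}$, so that $|J(u)|\le m$. By (3), the fiber $\phi^{-1}(u)$ lies in the open set $\bigcup_{j\in J(u)}\{\lambda_j>0\}$. By compactness, so does the preimage of a neighborhood of $u$.

Subsets of $\mathbb R^p$ have covering dimension at most $p$, see Hurewicz and Wallman (1941). We may thus refine these neighborhoods to a finite open cover $\{V_k\}$ of $\phi(\Lambda_N)$ in which no point lies in more than $p+1$ members. Each $V_k$ inherits a set $J_k=J(u)$ from a neighborhood containing it. The sets

$$
U_j=\{\lambda_j>0\}\cap\bigcup_{k:\,j\in J_k}\phi^{-1}(V_k)
$$

cover $\Lambda_N$, and a common point gives $N\le(p+1)m$. □

The proof uses $X$ only on the family $f_\lambda$. Two of our families have the following form. Given $e,y_0,\dots,y_N\in\mathbb R^n$, put

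$$
K_\lambda=\operatorname{conv}\{y_0,\ y_0+\hat\lambda_j(y_j-y_0),\ j=1,\dots,N\},\qquad
g_\lambda(x)=\tfrac12\|x-e\|^2+\tfrac L2\operatorname{dist}^2(x,K_\lambda). \tag{4}
$$

The set $K_\lambda$ contains $y_0$ and at least one $y_j$ with $j\ge1$. It lies in the convex hull of $y_0$ and those $y_j$ with $\lambda_j>0$. To evaluate $g_\lambda$ we use the identity

$$
\|x-e\|^2+L\|x-y\|^2=\kappa\Big\|x-\frac{e+Ly}{\kappa}\Big\|^2+\frac L\kappa\|e-y\|^2. \tag{5}
$$

**Lemma 2 (Smoothing).** *For every $\varepsilon>0$ there is a continuous family $f_\lambda\in\mathcal F$ with $g_\lambda\le f_\lambda\le g_\lambda+\varepsilon$.*

**Proof.** Half the squared distance to a convex set is convex and has a $1$-Lipschitz gradient. Thus $g_\lambda$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. It is also jointly continuous in $(\lambda,x)$. Convolve it with a fixed smooth, even, compactly supported probability density of second moment at most $2\varepsilon/\kappa$. The result lies in $\mathcal F$, and its $x$-derivatives are jointly continuous. Jensen's inequality and the Lipschitz bound on the gradient give the two estimates. □

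## 3 The price of stability

**Theorem 1 (Optimal ratio).** *Let $n>Br$. Then*

$$
C_B\ge1+\frac{\kappa s}{Br+1-s},
$$

*even for rules defined only on the quadratic functions in $\mathcal F$. Equality holds if $B=1$, and also if $r\ge(\kappa+1/B)s$.*

The proof rests on two lemmas, one for each direction.

**Lemma 3 (Lower bound).** *If $s<N\le n$ and $C<\omega(s/N)$, then $\mathrm{TC}(C)\ge N/r$. This remains true for rules defined only on quadratic functions.*

**Proof.** Extend $\lambda\in\Lambda_N$ by zeros to a vector in $\mathbb R^n$, put $t=\lambda/\|\lambda\|$, and let

$$
f_\lambda(x)=\tfrac12\|x-t\|^2+\tfrac L2(\langle t,x\rangle-1)^2 .
$$

Then $f_\lambda\in\mathcal F$ and $v(f_\lambda)=0$. Let $t'$ keep the $s$ largest entries of $t$ and be zero elsewhere. Then $a=\|t'\|^2\ge s/N$. Evaluating $f_\lambda$ at $\kappa t'/(1+La)$ gives

$$
2\Delta(f_\lambda)\le\frac{\kappa(1-a)}{1+La}\le\frac{\kappa}{\omega(s/N)} .
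$$

A rule with ratio $C$ therefore satisfies $2f_\lambda(X(f_\lambda))<\kappa$. On the other hand, $2f_\lambda(x)\ge\kappa$ whenever $\langle t,x\rangle\le0$. Hence $\langle t,X(f_\lambda)\rangle>0$, and (3) holds with $O_j=\{x\in\mathbb R^{n,r}\mid x_j>0\}$. Apply Lemma 1 with $m=r$. □

For the upper bound we start from the convex relaxation given by the $s$-support norm of Argyriou et al. (2012). Rounding such a relaxation is an established approach, see Pilanci et al. (2015) and Yi and Li (2026). We also use unbiased sparsification, as in Wangni et al. (2018), and the systematic sampling of Madow (1949). The task here is to round continuously without losing the optimal constant.

**Lemma 4 (Continuous rounding).** *Let $B\ge1$ be an integer. Let $C\ge1$, $\kappa'>\kappa$ and $\alpha_0,\alpha_1\ge0$ satisfy $\alpha_0n+\alpha_1s<Br+1$, $\alpha_0+\alpha_1\ge B$, and*

$$
\Big(1-\frac{\lfloor\alpha_0+\alpha_1z\rfloor}{B}\Big)\Big(1+\frac{\kappa'z}{1-z}\Big)\le C\quad\text{for all }z\in[0,1). \tag{6}
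$$

*Then there are $B$ candidates such that $\min_bf(X^b(f))\le v(f)+C\Delta(f)$ for all $f\in\mathcal F$.*

**Proof.** *Step 1: relaxation.* With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, put

$$
Q(w)=\min\Big\{\sum_i\frac{w_i^2}{z_i}\ \Big|\ z\in[0,1]^n,\ \sum_iz_i\le s\Big\}.
$$

The summands are jointly convex, so $Q$ is a finite convex function. It equals $\|w\|^2$ on $\mathbb R^{n,s}$. Let $\theta=\kappa/\kappa'<1$. The function $f+\frac\theta2(Q-\|\cdot\|^2)$ is $(1-\theta)$-strongly convex. By (1), its minimizer $w=w(f)$ is continuous in $f$. Moreover,

$$
f(w)+\tfrac\theta2\big(Q(w)-\|w\|^2\big)\le v_s(f). \tag{7}
$$

We construct the candidates as continuous functions of $w$.

*Step 2: weights.* Consider the continuous function

$$
\tau(w)=\min_{|J|<s}\ \frac1{s-|J|}\sum_{i\notin J}|w_i| .
$$

It vanishes exactly when $\|w\|_0<s$. In that case we put $X^b=w$ for all $b$, and (7) gives the required estimate.

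If $\tau>0$, put $z_i=\min\{1,|w_i|/\tau\}$. By the definition of $\tau$,

$$
\tau\sum_iz_i=\min_{J\subset\{1,\dots,n\}}\Big(|J|\tau+\sum_{i\notin J}|w_i|\Big)=s\tau .
$$

Thus $\sum_iz_i=s$. Each $z_i$ minimizes $w_i^2/z+\tau^2z$ over $z\in[0,1]$. Hence $Q(w)=\sum_iw_i^2/z_i$.

*Step 3: masks.* Let $\ell_i=\alpha_0+\alpha_1z_i$, and fix $\delta>0$ with $(1+\delta)(\alpha_0n+\alpha_1s)\le Br+1$. Starting at $0$, place adjacent open intervals $I_1,\dots,I_n$ of lengths $(1+\delta)\ell_i$ on the real line. They lie in $(0,Br+1)$. For $b=1,\dots,B$ define

$$
\xi_i^b=\max_{k=0,\dots,r-1}\ \min\Big\{1,\ \frac2\delta\operatorname{dist}\big(b+kB,\ \mathbb R\setminus I_i\big)\Big\}.
$$

These numbers are continuous in $z$. The intervals are disjoint, so each vector $\xi^b$ has at most $r$ nonzero entries.

If $\ell_i\ge1$, the points of $I_i$ at distance at least $\delta/2$ from its ends form a closed interval of length at least $\ell_i$. This interval contains $\lfloor\ell_i\rfloor$ consecutive integers from $\{1,\dots,Br\}$. In all cases, therefore,

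$$
\bar\xi_i:=\frac1B\sum_b\xi_i^b\ge\min\{1,\lfloor\ell_i\rfloor/B\}.
$$

Put $P_i=1-(1-\bar\xi_i)/C$. If $z_i=1$, then $\ell_i\ge B$, so all $\xi^b_i$ and $P_i$ equal $1$. If $z_i<1$, then (6) gives $P_i\ge\kappa'z_i/(1-z_i+\kappa'z_i)$. In both cases,

$$
\frac1{P_i}-1\le\frac1{\kappa'}\Big(\frac1{z_i}-1\Big)\quad\text{whenever }z_i>0. \tag{8}
$$

We also have $P_i>0$ when $z_i=0$. This is clear for $C>1$. For $C=1$, condition (6) at small $z>0$ forces $\alpha_0\ge1$, so that $P_i\ge1/B$.

*Step 4: candidates.* Put $u_i=w_i/P_i$ and $X_i^b=\xi_i^bu_i$. The vectors $X^b$ belong to $\mathbb R^{n,r}$ and are continuous on $\{\tau>0\}$.

Now let $w\to\bar w$ with $\tau(w)>0=\tau(\bar w)$. If $\bar w_i\ne0$, then eventually $z_i=1$ and $X_i^b=w_i$. If $\bar w_i=0$, we use $P_i\ge z_i$, which follows from (8), to get $|X_i^b|\le\max\{\tau,|w_i|\}\to0$. So the candidates are continuous everywhere.

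*Step 5: estimate.* Let a random vector $Y$ equal each $X^b$ with probability $1/(BC)$, and equal $u$ with probability $1-1/C$. Then $\mathbb EY_i=P_iu_i=w_i$. Since $0\le\xi_i^b\le1$, we have $\mathbb EY_i^2\le P_iu_i^2=w_i^2/P_i$. By (8),

$$
\mathbb E\|Y-w\|^2\le\frac{Q(w)-\|w\|^2}{\kappa'} .
$$

Using $f(u)\ge v(f)$, $D^2f\preceq\kappa I$ and (7), we obtain

$$
\frac1C\min_bf(X^b)+\Big(1-\frac1C\Big)v(f)\le\mathbb Ef(Y)\le f(w)+\frac\kappa2\,\mathbb E\|Y-w\|^2\le v_s(f).
$$

This is the assertion. □

**Corollary 1 (Upper bound).** *With $R=(Br+1)/s$ we have*

$$
C_B\le\max_{j=1,\dots,B}\Big(1-\frac{j-1}B\Big)\,\omega(j/R).
$$

**Proof.** Note that $R>B$. In Lemma 4 take $\alpha_0=0$ and $B<\alpha_1<R$. If $\lfloor\alpha_1z\rfloor\ge B$, the left-hand side of (6) is nonpositive. If $\lfloor\alpha_1z\rfloor=j-1$ with $j\le B$, then $z<j/\alpha_1<1$, and we bound the second factor in (6) by its value at $j/\alpha_1$. Now let $\kappa'\downarrow\kappa$ and $\alpha_1\uparrow R$. □

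**Proof of Theorem 1.** The claimed value is $\omega(1/R)$. Lemma 3 with $N=Br+1$ gives the lower bound. For $B=1$, Corollary 1 gives equality.

Let $r\ge(\kappa+1/B)s$, so that $R-1\ge\kappa B$. The function $\chi(j)=1/\omega(j/R)=(R-j)/(R+Lj)$ is convex on $[1,B]$, and

$$
\frac{\chi'(1)}{\chi(1)}=-\frac{\kappa R}{(R+L)(R-1)}\ge-\frac1B .
$$

Hence $\chi(j)\ge\chi(1)\big(1-\frac{j-1}B\big)$. The maximum in Corollary 1 is therefore attained at $j=1$. □

**Remark 1 (Mountain pass).** Take $n=N=r+1$ in the proof of Lemma 3. For $\lambda$ with positive entries, the origin is a nondegenerate M-stationary point of $f_\lambda$ on $\mathbb R^{r+1,r}$. Its M-index is $r$, and the cell-attachment theorem of Lämmel and Shikhman (2021) attaches one $r$-simplex there. Our argument shows that every stable rule climbs to the level $f_\lambda(0)=\kappa/2$ of this saddle for some $\lambda$. By Theorem 1, this single obstruction accounts for the whole price of stability on $\mathcal F$. □

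## 4 Bounded and exponential complexity

For $\rho>1$ we put

$$
\psi(z)=(1-\rho z)\,\omega(z),\qquad\Gamma=\max_{0\le z\le1/\rho}\psi(z).
$$

In the variable $u=1/(1-z)\ge1$ we have

$$
\psi=\rho\kappa+(\rho-1)L-(\rho-1)\kappa u-\rho L/u .
$$

If $\rho\ge\kappa$, this is decreasing for $u\ge1$, so $\Gamma=1$. If $\rho<\kappa$, the maximum is attained at $u^2=\rho L/((\rho-1)\kappa)>1$. This corresponds to a point $z^*\in(0,1/\rho)$, and

$$
\Gamma=\Big(\sqrt{\rho\kappa}-\sqrt{(\rho-1)(\kappa-1)}\Big)^2>1 .
$$

In both cases $\Gamma\le\kappa$, because $\psi(z)\le1+Lz$.

**Theorem 2 (Threshold).** *Let $\rho>1$.*

- *(i) If $r\ge\rho s$, then for all $n$, $s$ and $B$,*
$$C_B\le\Gamma+\frac1B\Big(1+\frac\kappa{\rho-1}\Big).$$
- *(ii) Let $\rho<\kappa$ and $1\le C<\Gamma$. There is $c=c(\kappa,\rho,C)>0$ such that $\mathrm{TC}(C)\ge e^{cs}$ whenever $r\le\rho s$, $s\ge1/c$ and $n\ge s/c$.*

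**Proof.** (i) For $j\le B$ put $z=j/(B\rho)$. Then $j/R\le z\le1/\rho$. The $j$-th term in Corollary 1 is thus at most

$$
(1-\rho z+1/B)\,\omega(z)\le\Gamma+\omega(1/\rho)/B.
$$

(ii) Let $d=\lceil s/z^*\rceil$, and assume $n\ge d$. Put $z=s/d$, which tends to $z^*$ as $s\to\infty$. Define

$$
v_0=\frac{L(1-z)^2d}{2\kappa},\qquad A=\frac{(1-z)(1+Lz)d}{2\kappa},\qquad\text{so that}\quad v_0+A=\frac{d-s}2 .
$$

Since $\psi(z)\to\Gamma>C$, there is $\eta=\eta(\kappa,\rho,C)>0$ such that, for all large $s$,

$$
(\psi(z)-C)A-C/2>L\eta d. \tag{9}
$$

Put $\gamma=\eta^2/(2\kappa)$.

*The family.* Let $S$ be a uniformly random $s$-subset of $\{1,\dots,d\}$, and let $S'$ be a fixed one. The inequality of Hoeffding (1963) for sampling without replacement gives

$$
\mathbb P\big(|S\cap S'|>(z+\gamma)s\big)\le e^{-2\gamma^2s}.
$$

Choosing sets one after another, we find $s$-subsets $S_1,\dots,S_N$ with $N\ge e^{2\gamma^2s}$ whose pairwise intersections have at most $(z+\gamma)s$ elements.

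In (4) take $e=\mathbf 1_{\{1,\dots,d\}}$, $y_0=ze$ and $y_j=\mathbf 1_{S_j}$. The vectors $a_j=y_j-y_0$ satisfy

$$
\langle a_j,e\rangle=0,\qquad\|a_j\|^2\le d,\qquad\langle a_i,a_j\rangle\le\gamma d\quad(i\ne j).
$$

Let $f_\lambda$ be given by Lemma 2 with $\varepsilon=1/2$.

*The output of a rule.* The point of $K_\lambda$ nearest to $e$ is $y_0$. So (5) gives $\min g_\lambda=v_0$, and $v(f_\lambda)\ge v_0\ge0$. Since $K_\lambda$ contains some $y_j$ with $j\ge1$, we have

$$
v_s(f_\lambda)\le v_0+A+\tfrac12\le \tfrac d2.
$$

Let $X$ have ratio $C$, and put $x=X(f_\lambda)$. From $g_\lambda(x)\le Cv_s(f_\lambda)-(C-1)v(f_\lambda)$ we get

$$
g_\lambda(x)\le v_0+CA+C/2,\qquad\|x-e\|^2\le Cd<\kappa d. \tag{10}
$$

At least $(1-\rho z)d$ of the first $d$ entries of $x$ vanish. By (5),

$$
\tfrac12\|x-e\|^2+\tfrac L2\|x-y_0\|^2=v_0+\frac\kappa2\Big\|x-\frac{1+Lz}\kappa e\Big\|^2\ge v_0+\psi(z)A .
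$$

Let $y_0+a$ be the point of $K_\lambda$ nearest to $x$. Since $a\perp y_0$, we have $\|x-y_0-a\|^2\ge\|x-y_0\|^2-2\langle x,a\rangle$. Consequently,

$$
g_\lambda(x)\ge v_0+\psi(z)A-L\langle x,a\rangle .
$$

Together with (9) and (10), this yields $\langle x,a\rangle>\eta d$. The vector $a$ is a convex combination of $0$ and those $a_j$ with $\lambda_j>0$. Hence (3) holds with

$$
O_j=\{x\in\mathbb R^{n,r}\mid\|x-e\|^2<\kappa d,\ \langle x,a_j\rangle>\eta d\}.
$$

*Multiplicity.* Suppose that a point $x$ lies in $m\ge1$ of these sets. Summing over their indices gives

$$
m\eta d<\Big\langle x-e,\sum_ja_j\Big\rangle\le\sqrt{\kappa d}\,\sqrt{md+m^2\gamma d}.
$$

Thus $2\gamma<1/m+\gamma$, that is, $m<1/\gamma$. Lemma 1 gives $\mathrm{TC}(C)\ge\gamma e^{2\gamma^2s}$, and the assertion follows for small $c$. □

**Example 2 (The gap).** Let $\kappa=100$, $r=10s$, and let $s$ and $n/s$ be large. The optimal ratio of stable rules is about $12.1$, and $\Gamma\approx3.14$. One hundred branches reach the ratio $3.27$. The ratio $3.1$ needs exponentially many branches. □

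The threshold also applies to methods that solve a relaxed problem and then round its solution.

**Corollary 2 (Size of relaxations).** *Let $X=\Psi\circ\Phi$ have ratio $C$, where $\Phi:\mathcal F\to\mathbb R^p$ is continuous and $\Psi$ is arbitrary. Under the assumptions of Theorem 2(ii) we have $p+1\ge e^{cs}$. In contrast, if $r\ge\rho s$ and $C>\Gamma$, such a rule exists with $p=n+B$, where $B$ depends only on $\kappa,\rho,C$.*

**Proof.** For the first claim, apply Lemma 1(b) at the end of the preceding proof. For the second, let $\Phi(f)$ consist of the vector $w(f)$ from Lemma 4 and the objective values of the $B$ candidates. □

The exponential order in Theorem 2(ii) is correct for every $C>1$, however large the dimension is.

**Theorem 3 (Dimension-free upper bound).** *For every $C>1$ there is $c'=c'(\kappa,C)$ such that $\mathrm{TC}(C)\le e^{c's}$ for all $s\le r<n$.*

The proof conditions a random support until the conditional mean has nearly stopped moving. This idea is familiar from the rounding of convex hierarchies, see Barak et al. (2011).

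**Proof.** Fix an integer $K\ge2$ with $\sqrt{1+1/K}+\sqrt{12\kappa/K}\le\sqrt C$. On the set $\{\Delta=0\}$ we return the unconstrained minimizer. This is one branch.

Now let $\Delta=\Delta(f)>0$. Choose a random $s$-set $S$ with probabilities proportional to

$$
\max\{0,\ v_s(f)+\Delta/K-f(y_S(f))\}.
$$

These probabilities are continuous in $f$. Almost surely, $y=y_S(f)$ satisfies $f(y)\le v(f)+(1+1/K)\Delta$. By strong convexity, its squared distance to the unconstrained minimizer is at most $4\Delta$. Hence $\mathbb E\|y-\mathbb Ey\|^2\le4\Delta$.

*A tree.* We build a tree of depth $K$ whose nodes carry families $E$ of $s$-sets. The root carries all $s$-sets. At a node with family $E$, put

$$
H_E=\{i\mid\mathbb P(S\in E,\ i\in S)>\mathbb P(S\in E)/K\}.
$$

Then $|H_E|\le Ks$. The node has one child for each $J\subset H_E$ with $|J|\le s$. That child has label $J$ and carries the family $\{S\in E\mid S\cap H_E=J\}$. Each level has at most $M=2^{K^2s}$ nodes, and their families partition the collection of all $s$-sets.

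List the nonroot nodes in a fixed order determined by their label sequences. The rule returns $y_J(f)$ for the first label $J$ in this list with the least objective value.

*The ratio.* Let $m_k$ be the conditional expectation of $y$ given the node of $S$ on level $k$. The increments of this martingale are orthogonal. So some $k<K$ satisfies $\mathbb E\|m_{k+1}-m_k\|^2\le4\Delta/K$.

Let $H$ be the set $H_E$ at the node of $S$ on level $k$. For $i\notin H$, the conditional probability of $y_i\ne0$ at this node is at most $1/K$. If $\sigma_i^2$ denotes the conditional variance of $y_i$, the Cauchy–Schwarz inequality gives $m_{k,i}^2\le(m_{k,i}^2+\sigma_i^2)/K$. Therefore

$$
\mathbb E\sum_{i\notin H}m_{k,i}^2\le\frac2K\,\mathbb E\|y-m_k\|^2\le\frac{8\Delta}K .
$$

Let $x$ agree with $m_{k+1}$ on $H$ and vanish elsewhere. Its support lies in $S\cap H$, which is the label of the node of $S$ on level $k+1$. Moreover,

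$$
\mathbb E\|x-m_{k+1}\|^2\le2\cdot\frac{4\Delta}K+2\cdot\frac{8\Delta}K=\frac{24\Delta}K .
$$

Fix an outcome of positive probability with $\|x-m_{k+1}\|^2\le24\Delta/K$. By convexity, $f(m_{k+1})\le v(f)+(1+1/K)\Delta$. The inequality $\|\nabla f\|^2\le2\kappa(f-v(f))$ shows that $\sqrt{f-v(f)}$ is Lipschitz with constant $\sqrt{\kappa/2}$. The choice of $K$ now gives $f(x)\le v(f)+C\Delta$. So the rule has ratio $C$.

*The branches.* Let $h_k(f)\le KsM$ be the sum of $|H_E|$ over level $k$. On a set where $h_0,\dots,h_{K-1}$ are constant, the tree is locally constant. Indeed, suppose that this holds down to level $k$. The sets $H_E$ on that level are defined by strict inequalities, so they can only grow under small perturbations of $f$. Their total size is fixed, so they do not change, and neither does level $k+1$.

If we also fix the list position of the chosen label, the rule becomes continuous. It thus has at most $1+(KsM+1)^KKM\le e^{c's}$ branches. □

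**Remark 2 (Finitely many parameters).** The exponential bound cannot be witnessed by quadratic functions. They form a subset of $\mathbb R^p$ with $p=\binom{n+2}2$, and on it $p+2$ branches reach any ratio $C>1$. To see this, cover $\{\Delta>0\}$ by the open sets $\{f\mid f(y_S(f))<v(f)+C\Delta(f)\}$. Shrink this to an open cover in which no point lies in more than $p+1$ members. On the set of points lying in exactly $j$ members, these members are locally constant. □

The transition at $r=\kappa s$ nevertheless persists for quadratic functions, that is, for least squares. If $\rho\ge\kappa$ and $\rho>1$, Theorem 2(i) reaches every ratio $C>1$ with boundedly many branches. For $\rho<\kappa$ this fails.

**Theorem 4 (Least squares).** *Let $1\le\rho<\kappa$. There is a prime $q$ with the following property. If $n=q^d$, $s=q^{d-1}$ and $r\le\rho s$, then every rule with ratio $1+q^{-2}$ on the quadratic functions in $\mathcal F$ needs at least $s^{1/3}/q^2$ branches.*

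**Proof.** Choose $\varepsilon\in(0,1)$ and then a prime $q$ such that

$$
\rho<(\kappa-L\varepsilon)(1-\kappa/q),\qquad4\rho/q\le\varepsilon^4 .
$$

Index the coordinates by $\mathbb F_q^d$. Choose a maximal collection of $N$ linear forms on $\mathbb F_q^d$ such that any four or fewer are linearly independent. Every form is then a combination of at most three of them, so $(Nq)^3\ge q^d$.

Let $S_j$ be the kernel of the $j$-th form, and let $b_j$ be the unit vector in the direction of $\mathbf 1_{S_j}-\mathbf 1/q$. At a uniformly random coordinate, the entries of the vectors $\sqrt n\,b_j$ are four-wise independent. They have mean $0$, variance $1$ and fourth moment $q^2/(q-1)-3\le q$. In particular, the $b_j$ are orthonormal and orthogonal to $\mathbf 1$.

As in Lin et al. (2026), we make indicator vectors directions of low curvature. Put

$$
f_\lambda(x)=\frac\kappa2\|x\|^2-\langle\mathbf 1,x\rangle-\frac L2\sum_j\hat\lambda_j\langle b_j,x\rangle^2 .
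$$

Then $f_\lambda\in\mathcal F$ and $v(f_\lambda)=-n/(2\kappa)$, so $\Delta(f_\lambda)\le n/2$. Evaluating at $\mathbf 1_{S_j}$ with $\hat\lambda_j=1$ gives $v_s(f_\lambda)\le-\frac s2(1-L/q)$. The output $x=X(f_\lambda)$ of the rule therefore satisfies

$$
f_\lambda(x)\le-\frac s2\Big(1-\frac\kappa q\Big)<-\frac r{2(\kappa-L\varepsilon)}\le\frac{\kappa-L\varepsilon}2\|x\|^2-\langle\mathbf 1,x\rangle .
$$

The last step uses $\langle\mathbf 1,x\rangle\le\sqrt r\|x\|$. In particular $x\ne0$.

For indices with $\lambda_j>0$, put $c_j=\langle b_j,x\rangle/\|x\|$, and let $u=\sum c_jb_j$. The displayed inequality implies $\varepsilon<\sum c_j^2\le1$. Hölder's inequality on the support of $x$ and four-wise independence give

$$
\varepsilon^4<\frac{\langle x,u\rangle^4}{\|x\|^4}\le r\sum_iu_i^4\le\frac rn\Big(3+q\max_jc_j^2\Big)\le\frac\rho q\Big(3+q\max_jc_j^2\Big).
$$

Hence $c_j^2>1/q$ for some $j$ with $\lambda_j>0$. So (3) holds with $O_j=\{x\in\mathbb R^{n,r}\mid q\langle b_j,x\rangle^2>\|x\|^2\}$. By Bessel's inequality, no point lies in more than $q$ of these sets. Lemma 1 gives at least $N/q\ge s^{1/3}/q^2$ branches. □

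## 5 Global optimality

It remains to treat the ratio $C=1$, which means $f(X(f))\le v_s(f)$ for all $f$. Here the dimension enters.

**Theorem 5 (Complexity of global optimality).**

- *(i) If $r>\kappa s$, then*
$$\frac nr\le\mathrm{TC}(1)\le\frac{n-1}{r-\kappa s}+1 .$$
- *(ii) If $r<\kappa s$, put $\beta=\dfrac{r-s}{(\kappa-1)s}\in[0,1)$ and $k=\lceil(1-\sqrt\beta)s\rceil$. Then, with a constant $c$ independent of $n$,*
$$\binom nk\binom sk^{-2}\binom rk^{-1}\le\mathrm{TC}(1)\le c\,n^{(1-\beta)s+2}.$$
- *(iii) If $r=s$ and $\kappa>1$, then $\mathrm{TC}(1)=\binom ns$.*

**Proof.** (i) The lower bound is Lemma 3 with $N=n$. For the upper bound, let $B=\lfloor(n-1)/(r-\kappa s)\rfloor+1$. Choose $\kappa'>\kappa$ with $n+B\kappa's<Br+1$. Apply Lemma 4 with $C=1$, $\alpha_0=1$ and $\alpha_1=B\kappa'$. Condition (6) holds because $\lfloor1+B\kappa'z\rfloor\ge B\kappa'z$ and

$$
(1-\kappa'z)(1-z+\kappa'z)\le1-z .
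$$

(ii) *Lower bound.* Take a maximal family $S_1,\dots,S_N$ of $s$-sets, any two of which share fewer than $k$ elements. A given $s$-set shares at least $k$ elements with at most $\binom sk\binom{n-k}{s-k}$ sets of size $s$. By maximality, $N\ge\binom nk\binom sk^{-2}$. The sets

$$
O_j=\{x\in\mathbb R^{n,r}\mid|\operatorname{supp}x\cap S_j|\ge k\}
$$

are relatively open. Each $k$-set lies in at most one $S_j$, so no point lies in more than $\binom rk$ of them.

Put $l=k-1$ and $a=1-l/s$. Then $a>\sqrt\beta$. In (4) take $e=\mathbf 1$, $y_0=0$ and $y_j=a\mathbf 1_{S_j}$. Choose $j\ge1$ with $y_j\in K_\lambda$, and evaluate $g_\lambda$ at $\frac{1+La}\kappa\mathbf 1_{S_j}$. This gives

$$
2\min_{\mathbb R^{n,s}}g_\lambda\le n-s+\frac L\kappa s(1-a)^2=n-\frac{s+2Las-La^2s}\kappa .
$$

Now let $x\in\mathbb R^{n,r}$ lie in no $O_j$ with $\lambda_j>0$, and let $T=\operatorname{supp}x$. The point $y\in K_\lambda$ nearest to $x$ satisfies $\sum_{i\in T}y_i\le al$. Applying (5) to each coordinate in $T$, we get

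$$
2g_\lambda(x)\ge n-|T|+\frac L\kappa\sum_{i\in T}(1-2y_i)\ge n-\frac{r+2Lal}\kappa .
$$

Subtracting the two estimates yields

$$
g_\lambda(x)-\min_{\mathbb R^{n,s}}g_\lambda\ge\frac{Ls(a^2-\beta)}{2\kappa}>0 .
$$

Take $f_\lambda$ from Lemma 2 with $\varepsilon$ smaller than this gap. Then $f_\lambda(x)>v_s(f_\lambda)$ for all such $x$. So every rule with ratio $1$ satisfies (3), and Lemma 1 gives the lower bound.

*Upper bound.* Let $k'=\lfloor(1-\beta)s\rfloor+1$. If $k'\ge s$, use (2). Otherwise note that

$$
(r-k')-\kappa(s-k')=L\big(k'-(1-\beta)s\big)>0 .
$$

For each $k'$-set $J$, let $f^J$ be the function of the other $n-k'$ variables obtained by minimizing $f$ over the variables in $J$. The partial minimizer is jointly continuous in $f$ and these other variables. The Hessian of $f^J$ is a Schur complement of that of $f$, so its eigenvalues lie in $[1,\kappa]$. Thus $f\mapsto f^J$ maps $\mathcal F$ continuously into the corresponding class in dimension $n-k'$.

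The proof of (i), with parameters $n-k'$, $s-k'$, $r-k'$, supplies $O(n)$ candidates for $f^J$. Complete each of them by the partial minimizer to a point of $\mathbb R^{n,r}$. If $J$ lies in an $s$-set supporting a solution of $\mathrm{CCOP}(f)$, one of these points has value at most $v_s(f)$. Altogether we obtain $O(n^{k'+1})$ candidates.

(iii) Here $\beta=0$ and $k=s$. The lower bound in (ii) coincides with (2). □

**Remark 3 (Enumeration).** Suppose that all M-stationary points of $\mathrm{CCOP}(f)$ are nondegenerate. Condition ND3 of Lämmel and Shikhman (2021) requires nonzero multipliers at all zero entries when the cardinality constraint is inactive. It forces each $y_S(f)$ with $|S|=s$ to have support exactly $S$. So there are $\binom ns$ local minimizers, all of them strongly stable. By Theorem 5(iii), an exact method needs that many branches, however close $\kappa>1$ is to $1$.

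For $s<r<\kappa s$, the leading exponents $(1-\sqrt\beta)s$ and $(1-\beta)s$ differ by a factor of less than two. We leave open the exact exponent in this range, as well as the growth of $\mathrm{TC}(C)$ at the threshold $C=\Gamma$. □
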